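# Stale RWDDA: Adversarial Delays Cost Distributed Dual Averaging a Polynomial Factor on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning systems often compute with old messages instead of waiting for new ones. Mu et al. propose random-walk distributed dual averaging (RWDDA) for such systems, but analyze only its synchronous iteration. We show that stale messages can increase its error by a polynomial factor in the number $n$ of nodes, even on expanders.

Consider a large connected regular graph of fixed degree, convex $L$-Lipschitz objectives in high dimension, and a minimizer of norm at most $R$. Run $T=KB$ iterations with adversarial delays below $B$, where $K\ge n^3$. If $B\ge Cn\log n$, every predetermined non-increasing step sequence has worst-case error $\Omega(LRn^{1/4}/\sqrt K)$. If $B\ge CnK\log n$, this holds even with in-order delivery. If $B\ge K^2$ and messages may be reordered, every constant step has worst-case error $\Omega(LR\sqrt{n/K})$. For unconstrained problems on expanders, we match the last bound up to a factor $\log T$. Waiting for messages on an expander gives error $O(LR\log(nK)/\sqrt K)$.

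## 1 Introduction

Learning across sensors and data centers has to tolerate slow and lossy links. A common design gives each node one buffer per neighbor and lets it update from whatever the buffers contain. If no buffered value is more than $B$ iterations old, one might expect $B$ such iterations to be worth about one synchronous iteration. For smooth, strongly convex local objectives, guarantees of this form are known [6].

RWDDA [1] is a dual averaging method for non-smooth convex problems, intended for one-sided asynchronous communication. On a regular expander, its synchronous guarantee after $K$ iterations is $O(LRn^{1/4}/\sqrt K)$. In the synchronous setting, the factor $n^{1/4}$ can be replaced by a logarithm [2]. We ask how far the guarantee can be improved when messages are stale.

On regular graphs of fixed degree, with long enough adversarial delays and high enough dimension, the factor $n^{1/4}$ cannot be removed by any step sequence that RWDDA allows. For constant steps and longer delays with reordering, the correct factor on expanders is $n^{1/2}$, up to a logarithm. The number of rounds is then governed by the commute time of the random walk, which is of order $n$, although the walk mixes in $O(\log n)$ steps. Nodes that wait avoid this loss under the same delays.

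## 2 Background

### 2.1 Problem Statement

The network is a connected $d$-regular graph on $n$ nodes, with $d\ge2$. Put $m=d+1$. The nodes solve

$$\min_x\ \bar f(x):=\frac1n\sum_{v=1}^n f_v(x)$$

over a Euclidean space of any finite dimension. An *instance* consists of convex $L$-Lipschitz functions $f_v$ such that $\bar f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$. The *error* of $x$ is $\bar f(x)-\bar f(x^\star)$.

Let $P$ be the random walk that moves from $v$ to a uniform element of $\mathcal N(v)\cup\{v\}$. Its largest commute time is

$$H=nm\max_{v,w}R_{\rm eff}(v,w),$$

where $R_{\rm eff}$ is effective resistance [16]. Always $n\le H\le mn^2$. On expanders, meaning graphs with $1-\sigma_2(P)$ bounded below, $H=O(n)$.

Constants $c,C>0$ depend only on $d$ and may change between lines. In the lower bounds, $n$ exceeds a threshold depending only on $d$.

### 2.2 Related Work

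Duchi, Agarwal and Wainwright [2] relate synchronous dual averaging to the spectral gap. Tsianos and Rabbat [4] study it with communication delays. Zhang and You [5] give an exact asynchronous subgradient method, with constants exponential in the network size and delay. Wu et al. [6] analyze decentralized gradient descent with stale buffers. They obtain rates under strong convexity and asymptotic convergence under convexity. The general framework of Even, Koloskova and Massoulié [7] allows stale gradients but averages current values. Olshevsky and Tsitsiklis [13] exhibit slow consensus caused by changing degrees. Our graph and weights never change.

The oracle lower bounds of [8, 9] apply to methods that wait as well as to those that do not, so they do not separate the two. The method-specific lower bounds of [2, 10] are synchronous. To our knowledge, no earlier result shows that stale messages cost dual averaging a polynomial factor in $n$ relative to waiting.

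Several of our tools are borrowed. Spending one new coordinate per iteration goes back to Nemirovski and Yudin [11], and Harvey et al. [12] use it to spoil last iterates. That delays can sustain disagreement is classical [3, Section 7.1]. The upper bound combines the backward-walk view of averaging [13] with a Moreau envelope potential [15], in the spirit of last-iterate analysis [14].

## 3 RWDDA with stale messages

### 3.1 System model

We use the bounded-delay model of [3], with every node updating at every tick. At tick $t$, node $v$ reads the value that neighbor $j$ held at time $s_{vj}(t)$, where

$$\max\{0,t-B+1\}\le s_{vj}(t)\le t.$$

A schedule is *in order* if every $s_{vj}$ is non-decreasing. This describes links that delay and drop packets without reordering them, and buffers that keep the last packet received. The experiments in [1] also renormalize weights when packets are missing. We do not study that variant.

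### 3.2 RWDDA algorithm

Given a non-negative, non-increasing sequence $\alpha(t)$, start from $x_v(0)=z_v(0)=0$ and iterate

$$\begin{aligned}
g_v(t)&\in\partial f_v(x_v(t)),\\
z_v(t+1)&=\frac1m\Big(z_v(t)+\sum_{j\in\mathcal N(v)}z_j(s_{vj}(t))+g_v(t)\Big),\\
x_v(t+1)&=-\alpha(t)z_v(t+1).
\end{aligned}\tag{3.1}$$

Node $v$ outputs $\hat x_v(T)=\frac1T\sum_{t=1}^Tx_v(t)$, where $T=KB$ for an integer $K$. For $B=1$ this is the unconstrained algorithm of [1]. As there, any subgradient may be returned. Our lower bounds specify the choices that matter.

Nodes could instead wait, performing one synchronous iteration every $B$ ticks. Since $P$ is doubly stochastic, [2, Theorem 2] then gives error $O\big(LR\log(nK)/\sqrt{K(1-\sigma_2(P))}\big)$ with suitable steps. The table compares this with our results, in units of $LR/\sqrt K$.

| Execution | Steps | Conditions | Worst-case error |
|---|---|---|---|
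| Waiting [2] | tuned | expander | $O(\log(nK))$ |
| Stale (Theorem 1) | any non-increasing | $K\ge n^3$, $B\ge Cn\log n$ | $\Omega(n^{1/4})$ |
| Stale, in order (Theorem 1) | any non-increasing | $K\ge n^3$, $B\ge CnK\log n$ | $\Omega(n^{1/4})$ |
| Stale (Theorem 2) | any constant | $K\ge n^3$, $B\ge K^2$ | $\Omega(n^{1/2})$ |
| Stale (Theorem 3) | tuned constant | any $K,B$ | $O(\sqrt H\log(nT))$ |

The intuition for the lower bounds is as follows. Delays let the network carry many almost independent copies of the iteration in separate time slots. In copy $v$, only node $v$ resists motion in a certain direction. Its gradient has weight $1/n$, so its loss $\rho$ can be about $n$ times the usual error.

A further copy shows each node $v$ a $1/k$ admixture of copy $v$ when it evaluates its subgradient. This reverses the subgradient in a shared coordinate $q$, as long as $q\lesssim\rho/k$. Each round then adds $1$ to $q$ and removes a fraction $1/k$. Taking $k\approx\sqrt\rho$ drives every node to $q\approx\sqrt\rho$.

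## 4 Conclusion

Under long adversarial delays with reordering, the best constant step gives unconstrained RWDDA a worst-case error of $LR\sqrt{nB/T}$ on fixed-degree regular expanders, up to a logarithm. In-order delivery and decreasing steps cannot bring the network factor below $n^{1/4}$. For those two settings we leave a gap between $n^{1/4}$ and $n^{1/2}$. Our lower bounds do not cover short delays, random delays or fixed dimension.

## References

[1] C. Mu, A. Kadav, E. Kruus, D. Goldfarb, and M. R. Min. RWDDA: Distributed dual averaging made practical.

[2] J. Duchi, A. Agarwal, and M. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Trans. Automatic Control*, 2012.

[3] D. Bertsekas and J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[4] K. Tsianos and M. Rabbat. Distributed dual averaging for convex optimization under communication delays. In *ACC*, 2012.

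[5] J. Zhang and K. You. AsySPA: An exact asynchronous algorithm for convex optimization over digraphs. arXiv:1808.04118.

[6] X. Wu, C. Liu, S. Magnússon, and M. Johansson. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508.

[7] M. Even, A. Koloskova, and L. Massoulié. Asynchronous SGD on graphs. arXiv:2311.00465.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. arXiv:1806.00291.

[9] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018.

[10] A. Olshevsky. Asymptotic network independence and step-size for a distributed subgradient method. arXiv:2003.06739.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

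[12] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

[13] A. Olshevsky and J. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454.

[14] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization. In *ICML*, 2013.

[15] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optimization*, 2019.

[16] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

## 5 Lower Bound Analysis

We first show that small steps are slow. Define

$$\Gamma=\frac1T\sum_{t=1}^T\alpha(t-1)\lceil t/B\rceil.$$

**Lemma 1.** *Some instance and in-order schedule give every output error at least $\min\{LR/2,\ R^2/(4\Gamma)\}$.*

*Proof.* Take $f_v(x)=\gamma\max\{R-x,0\}$ with $\gamma=\min\{L,R/(2\Gamma)\}$, and always read the oldest permitted value. We claim that $-z_v(t)\le\gamma\lceil t/B\rceil/d$. Indeed, with $r=\lceil(t+1)/B\rceil$, induction gives

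$$-z_v(t+1)\le\frac\gamma m\Big(\frac rd+(r-1)+1\Big)=\frac{\gamma r}d.$$

Hence $\hat x_v(T)\le\gamma\Gamma\le R/2$, and the error is at least $\gamma R/2$. □

### 5.1 Storing and amplifying a local loss

Set $\Lambda=20m$. We construct convex $\Lambda$-Lipschitz functions $\Phi_v$ and run

$$u_v(t+1)=\frac1m\Big(\big[u_v(t)-mG_v(t)\big]+\sum_{j\in\mathcal N(v)}u_j(s_{vj}(t))\Big),\qquad G_v(t)\in\partial\Phi_v(u_v(t)),\tag{5.1}$$

from $u_v(0)=0$. We call the square bracket the *own term*. There are two ways to turn this into an execution of (3.1).

- For a constant step $\alpha>0$, put $\eta=\alpha L/(m\Lambda)$ and $f_v(x)=(L\eta/\Lambda)\Phi_v(x/\eta)$. Then $x_v(t)=\eta u_v(t)$.
- For positively homogeneous $\Phi_v$, put $f_v=(L/\Lambda)\Phi_v$. A subgradient at $u$ is also one at every non-negative multiple of $u$. So for every step sequence, $x_v(t)=\alpha(t-1)Lu_v(t)/(m\Lambda)$ is an execution.

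A node *reads time $s$* if it uses the time-$s$ values of all its neighbors. A *load of $s$* consists of $\ell$ consecutive ticks in which all nodes read time $s$. A *track* is a sequence of times, each the end of a load of the previous one. The next lemma shows that a quantity opposed by only one node survives along a track.

**Lemma 2.** *Let $t_0,\dots,t_M$ be a track, with $m^\ell\ge2M$. Let $\psi$ be affine and non-negative at all iterates, and let $\gamma,b\ge0$. Suppose that $\langle\nabla\psi,G_w(t)\rangle\le\gamma\mathbf 1_{w=v}$ for all $w,t$, and that the bound improves by $b$ at the last tick of each load of the track. Then*

$$\min_w\psi(u_w(t_M))\ge\frac12\Big(\min_w\psi(u_w(t_0))+Mb\Big)-2\gamma\Big(\frac Mn+dn\Big).$$

*Proof.* Let $W$ be the adjacency matrix divided by $d$, and let $\psi_r=(\psi(u_w(t_r)))_w$. Unroll (5.1) over one load, discard the non-negative starting value, and use $\sum_{i\ge0} m^{-i}\le2$. This gives, entrywise,

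$$\psi_r\ge(1-m^{-\ell})W\psi_{r-1}+b\mathbf 1-2\gamma e_v.$$

Since $(1-m^{-\ell})^M\ge1/2$, it remains to bound $\sum_{r<M}W^re_v$.

Let $\theta$ be the average over $w$ of the potentials of unit currents from $v$ to $w$. Each potential has oscillation $R_{\rm eff}(v,w)\le n$, and $d(I-W)\theta=e_v-\mathbf 1/n$. Therefore

$$\sum_{r<M}W^re_v=\frac Mn\mathbf 1+d(\theta-W^M\theta)\le\Big(\frac Mn+dn\Big)\mathbf 1.\qquad\square$$

Both constructions use $u=(q,y)$, with $q$ scalar, and functions

$$\Phi_v(q,y)=\varphi(y)+\max\{q,\ h_v(y)-q\},\tag{5.2}$$

where $\varphi,h_v$ are convex and non-negative. We use the second branch of the maximum whenever $2q\le h_v(y)$.

Divide time into *frames* $r=0,1,\dots$ of $Q=\lfloor B/2\rfloor$ ticks, stopping at time $T$. There are at most $3K$ frames. Times in the current or previous frame may be read, and time $0$ may be read in frame $0$. Given $k=m^j$ with $j+1\le Q/4$, frame $r$ has three parts.

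1. A *preparation* of at most $Q/4$ ticks, specified later.
2. One tick in which each node $v$ reads a designated time $Y_v(r)$.
3. The remaining ticks, in which all nodes read time $A_{r-1}$. The time reached after $j$ of these ticks is $A_r$.

We set $Y_v(0)=A_{-1}=0$.

**Lemma 3.** *Suppose $h_v\ge4m$ at all iterates of node $v$ after time $0$. Suppose that for each $v$ and each frame $r\ge r_0$ there is an affine function $\psi\le h_v$ such that*

- *$\psi\ge0$ at all iterates, and $\langle\nabla\psi,G_v(t)\rangle\le1$ for all $t$;*
- *$\psi\ge\rho$ at all nodes at time $Y_v(r)$.*

*If $2m+1\le k\le\sqrt\rho/2$, then $q_v(t)\ge1$ for all $v$ and $t\ge1$. Moreover, $q_v(t)\ge k/4$ throughout the second half of every frame $r\ge r_0+k$.*

*Proof.* The $q$-coordinate of the own term equals $m$ at time $0$. Afterwards it is at least

$$\min\{q+m,\ h_v/2-m\}.\tag{5.3}$$

By induction it is always at least $m$, and $q_v(t)\ge1$ for $t\ge1$.

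Fix $r\ge r_0$ and a node $v$. After part 2, $\psi\ge d\rho/m-1$ at $v$. Each later tick replaces $\psi$ by at least $\psi/m-1$. Thus at the first $j$ subgradient evaluations of part 3,

$$h_v\ge\rho/k-2\ge4k-2.$$

At those evaluations, (5.3) is at least $\min\{q,k\}+m$.

Suppose all nodes have $q\ge\beta$ at time $A_{r-1}$, where $0\le\beta\le k$. If $q\ge(1-m^{-i})\beta$ at $v$ after $i<j$ ticks of part 3, the next value is at least

$$\frac{(1-m^{-i})\beta+m+d\beta}{m}=(1-m^{-i-1})\beta+1.$$

So all nodes have $q\ge(1-1/k)\beta+1$ at time $A_r$, and this bound again lies in $[0,k]$. Starting from $\beta=0$, any $k$ or more repetitions give $\beta\ge k(1-(1-1/k)^k)\ge k/2$. Every tick that reads such a time produces $q\ge(d/m)(k/2)\ge k/4$. □

### 5.2 Arbitrary step sequences

**Theorem 1.** *On every connected $d$-regular graph with $n$ sufficiently large, let $K\ge n^3$ and $B\ge Cn\log n$. For every predetermined non-negative, non-increasing step sequence, there are an instance of dimension at most $2T+1$ and an execution of (3.1) such that, for every node $v$,*

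$$\bar f(\hat x_v(T))-\bar f(x^\star)\ge cLR\,\frac{n^{1/4}}{\sqrt K}.$$

*If $B\ge CnK\log n$, the schedule can be taken in order.*

*Proof.* **Schedule.** Let $\ell=\lceil\log_m(2n^2)\rceil$. Every track starts at time $0$ and is extended by one load in each preparation until it is discarded.

For the general schedule, use one track per node. Let $Y_v(r)$ be the time that track $v$ reached in frame $r-1$.

For the in-order schedule, give node $v$ one track $(p,v)$ for each frame $p\ge1$. Frame $r$ extends the tracks with $p>r$, ordered by decreasing $p$ and then by $v$. Let $Y_v(r)$ be the time that track $(r,v)$ reached in frame $r-1$. In frame $r\ge1$, a node reads the surviving tracks, then $Y_v(r)$, then $A_{r-1}$. These times occurred in that order in frame $r-1$, so the schedule is in order.

The preparations take $n\ell$ and at most $3Kn\ell$ ticks respectively, so they fit.

**Instance.** Let $y=(\omega,\sigma)$, where each of $\omega,\sigma$ has one coordinate per tick. Let $I_v$ contain the last tick of every load in the tracks of node $v$. These sets are disjoint. In (5.2), take

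$$\varphi(y)=8m\max\{0,\max_s\omega_s\}+8m\max\{0,\max_s\sigma_s\},\qquad h_v(y)=\|(\omega,\sigma_{I_v})\|.$$

Each $\Phi_v$ is positively homogeneous, $\Lambda$-Lipschitz and at least $\max\{q,0\}$. Hence $x^\star=0$ is a minimizer.

We maintain the following invariant at every node. At time $t$, the coordinates $\omega_s,\sigma_s$ are non-positive, they vanish for $s\ge t$, and $\omega_{t-1}=-8m$ if $t\ge1$. The invariant allows the subgradient $8m(e_{\omega_t}+e_{\sigma_t})$ of $\varphi$, which we always use. At time $0$ we use the zero subgradient of $h_v$. Later $h_v\ge8m$, so the gradient of $h_v$, when used, only multiplies some coordinates of the own term by $1-m/h_v\in[0,1]$. The invariant is therefore preserved.

**Amplification.** Fix $v$ and $r\ge n^2$. Let $J\subseteq I_v$ consist of the last ticks of the last $n^2$ loads in the track leading to $Y_v(r)$. Put

$$\psi=-\frac1n\sum_{s\in J}\sigma_s.$$

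Then $\psi\le h_v$ by Cauchy–Schwarz, and $\psi\ge0$ at all iterates. Lemma 2 applies with $M=n^2$, $\gamma=1$ and $b=8m/n$. At time $Y_v(r)$ it gives

$$\psi\ge4mn-2(n+dn)=2mn.$$

Apply Lemma 3 with $\rho=2mn$, $r_0=n^2$, and $k$ the largest power of $m$ not exceeding $\sqrt\rho/2$. Then $k\ge c\sqrt n$.

**Error.** We claim that

$$\frac{\sqrt n}{K}\sum_{t=1}^T\alpha(t-1)\lceil t/B\rceil\le C\sum_{t=1}^T\alpha(t-1)q_v(t).$$

In frames up to $n^2+k$, we have $\sqrt n\lceil t/B\rceil/K\le2\le2q_v(t)$. In each later frame, use $\lceil t/B\rceil\le K$. By monotonicity, the steps in that frame sum to at most three times those in the second half of the preceding frame, where $q_v\ge k/4$. This proves the claim.

Since every $\Phi_w\ge q$, every output satisfies

$$\bar f(\hat x_v(T))-\bar f(x^\star)\ge cL^2\sqrt n\,\Gamma/K.\tag{5.4}$$

If $\Gamma\ge R\sqrt K/(Ln^{1/4})$, this proves the theorem. Otherwise Lemma 1 does. □

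### 5.3 Constant steps

Small steps weaken the preceding construction. With reordering, we can compensate by mixing advanced iterates with the initial point.

**Theorem 2.** *On every connected $d$-regular graph with $n$ sufficiently large, let $K\ge n^3$ and $B\ge K^2$. For every constant step $\alpha>0$, there are an instance of dimension at most $2T+1$ and an execution of (3.1), possibly with reordering, such that, for every node $v$,*

$$\bar f(\hat x_v(T))-\bar f(x^\star)\ge cLR\sqrt{n/K}.$$

*Proof.* Let $\eta=\alpha L/(m\Lambda)$ and $N=\lfloor R/(2\eta)\rfloor$. Here $\alpha K/2\le\Gamma\le\alpha K$. If $N<\sqrt K$, the claim follows from (5.4). If $N>\sqrt{nK}$, it follows from Lemma 1. So assume $\sqrt K\le N\le\sqrt{nK}$.

**Instance.** Let $y=(a,\sigma,\tau)\in\mathbb R\times\mathbb R^{n\times N^2}\times\mathbb R^n$ and $S_v=-\frac1N\sum_i\sigma_{v,i}$. In (5.2), take

$$\varphi=\max\Big\{0,\ \max_{v,i}\sigma_{v,i},\ N-a,\ 2N-4a,\ \max_v\,(2N-4a+S_v-\tau_v)\Big\},$$

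$$h_v=4m+\gamma\max\{\tau_v,0\},\qquad\gamma=\kappa nN/K.$$

The constant $\kappa\le1/2$ is chosen below. Since $K\ge n^3$, we have $\gamma\le1/2$.

Each $\Phi_v$ attains its minimum $2m$ at $q=2m$, $a=N$, $\sigma=\tau=0$. This point has norm at most $2N$, so $\|x^\star\|\le R$.

When $\tau_v\le0$, use the zero subgradient of $h_v$. The function $\varphi$ is non-increasing in $\tau_v$. So only node $v$ can push $\tau_v$ down, by at most $\gamma$ per tick, and only when $\tau_v>0$. By (5.1), $\tau_v\ge-m$ at all iterates.

Set $\ell=\lceil\log_m(6T)\rceil$. The preparation of frame $0$ has three stages.

**Stage 1: reach a minimizer of $\varphi$.** Run without delay, using whichever of the pieces $2N-4a$ and $N-a$ is larger. All nodes hold the same $y$, with $\sigma=\tau=0$. The coordinate $a$ rises by $4$ per tick, then by $1$ per tick, and equals $N$ at a time $t_*\le N$.

**Stage 2: create $n$ distant minimizers of $\varphi$.** For each $v$ in turn, load $t_*$ using the zero subgradient of $\varphi$. Then run $N^2$ ticks without delay, using the piece $\sigma_{v,i}$ at the $i$-th tick. Call the resulting time $t_v$.

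Throughout this stage all nodes agree on $y$, and $a=N$, $\tau=0$, $-1\le\sigma\le0$. Thus $\varphi=0$ and these subgradients are valid. Let $y^v$ be the point with $a=N$, $\sigma_{v,\cdot}=-1$ and all other coordinates zero. At time $t_v$, the distance to $y^v$ is at most $m^{-\ell}N\sqrt n\le1$.

**Stage 3: mix with the initial point.** For each $v$ in turn, load $t_v$ and then read time $0$ for one tick. All iterates have norm at most $\Lambda T$, so unrolling (5.1) shows that every node's $y$ is now within $3\Lambda$ of $y^v/m$.

At $y^v/m$, the piece $2N-4a+S_v-\tau_v$ equals $2N-3N/m$. Because $m\ge3$, it exceeds every other piece by at least $N/m$. All pieces have Lipschitz constant below $5$, so it is the only active piece within distance $N/(10m)$.

Run $\lfloor N/(20m\Lambda)\rfloor$ ticks without delay. The largest distance to $y^v/m$ grows by at most $\Lambda$ per tick, so all nodes stay in that ball. The minimum of $\tau_v$ over the nodes rises by at least $1-\gamma\ge1/2$ per tick. We end with $\tau_v+m\ge c_1N$ at all nodes, where $c_1=1/(80m\Lambda)$. Start track $v$ at this time.

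The three stages take $O(n^2K+n\log T)$ ticks. This is at most $Q/4$ for large $n$, because $B\ge K^2$ and $K\ge n^3$.

**Later frames.** Each later preparation extends every track once. Let $Y_v(r)$ be the time that track $v$ reached in frame $r-1$. Apply Lemma 2 to $\tau_v+m$, with $b=0$ and $M\le3K$. For $\kappa=c_1/(8(d+3))$, at time $Y_v(r)$ all nodes have

$$\tau_v+m\ge c_1N/2-2\gamma(3K/n+dn)\ge c_1N/4.$$

Lemma 3 now applies with $r_0=1$, $\psi=\gamma(\tau_v+m)$ and $\rho=\gamma c_1N/4$. The largest power $k$ of $m$ not exceeding $\sqrt\rho/2$ satisfies

$$c\sqrt n\le cN\sqrt{n/K}\le k\le n.$$

All but $n+1$ of the at least $2K$ complete frames have $q\ge k/4$ in their second half. The time average of $q$ at every node is therefore at least $ck$. Since $\eta N\ge R/4$, the error is at least

$$\frac{L\eta}{\Lambda}(ck-2m)\ge cLR\sqrt{n/K}.\qquad\square$$

Each of these arguments bounds the same linear functional at every node. Both theorems therefore also hold for the network-wide average of the outputs.

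## 6 Convergence Analysis

We now show that Theorem 2 is nearly tight whenever $H=O(n)$. Fix a constant step $\alpha>0$, any execution, a node $i$ and a time $1\le t\le T$.

**The backward walk.** Run the walk $P$ from $V_0=i$, with natural filtration $\mathcal F_j$, and attach a time label $t_0=t$. A step with $V_{j+1}=V_j$ is a *loop*. While $t_j>0$, set

$$(t_{j+1},G_{j+1})=\begin{cases}(t_j-1,\ g_{V_j}(t_j-1))&\text{on a loop},\\ (s_{V_jV_{j+1}}(t_j-1),\ 0)&\text{otherwise}.\end{cases}$$

With $\xi_j=x_{V_j}(t_j)$, the update (3.1) becomes

$$\xi_j=\mathbb E[\xi_{j+1}-\alpha G_{j+1}\mid\mathcal F_j],\qquad G_{j+1}\in\partial f_{V_{j+1}}(\xi_{j+1})\ \text{ on loops}.\tag{6.1}$$

The label reaches $0$ at a step $J$ with $\lceil t/B\rceil\le J\le t$. We have $\xi_J=0$, and $\|\xi_j\|\le\alpha LT$ for $j\le J$.

We extend (6.1) beyond $J$. On a step that is not a loop, keep $\xi$ unchanged and set $G_{j+1}=0$. On a loop at $v$, let $\xi_{j+1}$ minimize the coercive function $\frac12\|x-\xi_j\|^2-\alpha f_v(x)$, and take any $G_{j+1}\in\partial f_v(\xi_{j+1})$. Linearizing $f_v$ there gives a quadratic majorant that touches at the minimizer. Hence $\xi_{j+1}-\alpha G_{j+1}=\xi_j$. Each added step moves $\xi$ by at most $\alpha L$.

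**Excursions.** Split the walk at its returns to $i$. For one excursion, let $Z$ be its length and $N_v$ its number of loops at $v$.

**Lemma 4.** *We have $\mathbb EN_v=1/m$, $\mathbb EZ=n$, $\mathbb EZ^2\le2nH$ and $\mathbb EZ^4\le CH^4$. For integers $\Theta\ge1$, $\Pr(N_v>\Theta)\le e^{-\Theta n/H}$.*

*Proof.* We use three standard facts [16]. An excursion takes on average one step from each node, because the stationary distribution is uniform. All expected hitting times are at most $H$. From $v\ne i$, the probability of hitting $i$ before returning to $v$ is $1/(mR_{\rm eff}(v,i))\ge n/H$.

The first fact gives the means, and the third gives the tail bound, since $N_i\le1$. The second gives $\mathbb EZ^2\le2\,\mathbb E\sum_{j<Z}(Z-j)\le2nH$. With Markov's inequality and the Markov property, it also gives hitting times an exponential tail at scale $H$. This bounds the fourth moment. □

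Our potential is the Moreau envelope

$$F_\lambda(x)=\min_y\Big\{\bar f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

Put $\Theta=\lceil C_0(H/n)\log(nT)\rceil$ for a large constant $C_0$, and $\lambda_b=\alpha n(\Theta+2b/m)$.

**Lemma 5.** *Condition on the walk up to the start of excursion $b\ge1$, and suppose it starts before step $J$. Re-index its values as $\xi_0,\dots,\xi_Z$. Then*

$$F_{\lambda_{b-1}}(\xi_0)\le\mathbb EF_{\lambda_b}(\xi_Z)+\frac{C\alpha^2L^2nH}{\lambda_b}.$$

*Proof.* Write $\lambda=\lambda_{b-1}$ and $\lambda'=\lambda_b$. Let $y_0$ and $y$ attain $F_\lambda(\xi_0)$ and $F_{\lambda'}(\xi_Z)$. By optimality,

$$p:=\frac{\xi_0-y_0}{\lambda}=\frac1n\sum_v\zeta_v\quad\text{for some }\zeta_v\in\partial f_v(y_0).$$

Define $D_v(x)=f_v(x)-f_v(y_0)-\langle\zeta_v,x-y_0\rangle\ge0$ and $e=\xi_Z-y-\lambda'p$. Expanding both envelopes gives

$$F_{\lambda'}(\xi_Z)-F_\lambda(\xi_0)=\langle p,\xi_Z-\xi_0\rangle-\frac{\alpha n}{m}\|p\|^2+\frac1n\sum_vD_v(y)+\frac{\|e\|^2}{2\lambda'}.\tag{6.2}$$

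By (6.1), $\xi_j-\alpha\sum_{l\le j}G_l$ is a martingale with bounded increments, so optional stopping applies. As $\mathbb EN_v=1/m$, the first two terms on the right of (6.2) have expectation

$$\alpha\,\mathbb E\sum_{\text{loops }j}\langle p,G_j-\zeta_{V_j}\rangle.$$

For a loop $j$ at $v$, write $\lambda'p=(\xi_j-y)+(\xi_Z-\xi_j)-e$. Convexity gives

$$\langle\xi_j-y,G_j-\zeta_v\rangle\ge D_v(\xi_j)-D_v(y)\ge-D_v(y).$$

The vector $G_j-\zeta_v$ is $\mathcal F_j$-measurable and has norm at most $2L$. Also $\|\mathbb E[\xi_Z-\xi_j\mid\mathcal F_j]\|\le\alpha LH$. The expectation above is therefore at least

$$-\frac\alpha{\lambda'}\Big(\mathbb E\sum_vN_vD_v(y)+2\alpha L^2nH+2L\,\mathbb E[Z\|e\|]\Big).$$

Using $2\alpha LZ\|e\|\le\|e\|^2/2+2\alpha^2L^2Z^2$ and Lemma 4 in (6.2), we obtain

$$\mathbb EF_{\lambda'}(\xi_Z)-F_\lambda(\xi_0)\ge\mathbb E\sum_v\Big(\frac1n-\frac{\alpha N_v}{\lambda'}\Big)D_v(y)-\frac{C\alpha^2L^2nH}{\lambda'}.$$

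The sum is non-negative outside the event $\mathcal E=\{\max_vN_v>\Theta\}$. Since $b\le T$,

$$D_v(y)\le2L\|y-y_0\|\le2L(\|\xi_Z\|+\|\xi_0\|+2\lambda'L)\le C\alpha L^2n(\Theta+T)Z.$$

We have $\sum_vN_v\le Z$. By Cauchy–Schwarz and Lemma 4, the loss on $\mathcal E$ is at most

$$\frac{C\alpha^2L^2}{\lambda'}\,n(\Theta+T)\,H^2\sqrt n\,e^{-\Theta n/(2H)}.$$

As $H\le mn^2$, this is at most $\alpha^2L^2/\lambda'$ when $C_0$ is large. □

Summing Lemma 5 over the excursions gives the convergence theorem.

**Theorem 3.** *On every connected $d$-regular graph, for every unconstrained instance, constant step $\alpha>0$ and execution of (3.1), each node $i$ satisfies*

$$\bar f(x_i(t))-\bar f(x^\star)\le C\Big(\frac{R^2}{\alpha\lceil t/B\rceil}+\alpha L^2H\log(nT)\Big),\qquad1\le t\le T.$$

*In particular, $\alpha=R/(L\sqrt{HK})$ gives*

$$\bar f(\hat x_i(T))-\bar f(x^\star)\le CLR\sqrt{H/K}\,\log(nT).$$

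*Proof.* Let $J_b$ be the step at which excursion $b$ ends, and let $\nu=\min\{b:J_b\ge J\}\le T$. Whether $\nu\ge b$ is known when excursion $b$ starts. Lemma 5 and $\sum_{b=1}^T1/\lambda_b\le C\log(nT)/(\alpha n)$ give

$$F_{\lambda_0}(x_i(t))\le\mathbb EF_{\lambda_\nu}(\xi_{J_\nu})+C\alpha L^2H\log(nT).$$

Testing the last envelope at $x^\star$ yields

$$F_{\lambda_\nu}(\xi_{J_\nu})-\bar f(x^\star)\le\frac{R^2}{\lambda_\nu}+\frac{\alpha^2L^2(J_\nu-J)^2}{\lambda_0}.$$

The hitting time $J_\nu-J$ has second moment at most $CH^2$, and $\lambda_0\ge\alpha H$. So the second term has expectation at most $C\alpha L^2H$.

For the first term, put $K_t=\lceil t/B\rceil\le J$. Lemma 4 gives $\mathbb EJ_b^2\le(bn+H)^2\le C(\lambda_b/\alpha)^2$. Hence

$$\Pr(\nu\le b)\le\Pr(J_b\ge K_t)\le\frac{C\lambda_b^2}{\alpha^2K_t^2},$$

and

$$\mathbb E\frac1{\lambda_\nu}=\int_0^\infty\frac{\Pr(\lambda_\nu\le s)}{s^2}\,ds\le\int_0^\infty\min\Big\{\frac1{s^2},\frac{C}{\alpha^2K_t^2}\Big\}ds\le\frac C{\alpha K_t}.$$

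Lipschitz continuity gives $\bar f\le F_{\lambda_0}+\lambda_0L^2/2$, which proves the first claim. The second follows from convexity and $\frac1T\sum_{t=1}^T1/K_t\le(1+\log K)/K$. □
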